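\documentclass[10pt,paper=letter]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\hb}{\hat\beta}
\newcommand{\loo}{\hat\tau_{\mathrm{loo}}}
\newcommand{\pen}{\hat\tau_{\mathrm{pen}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ad}{\stackrel{d}{\approx}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\ave}{ave}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Penalized regression adjusted causal effect estimates without sparsity, consistency or sample splitting}
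\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract}

\noindent Penalized regression adjustment gives asymptotically normal estimates of the average causal effect (ACE) when the fitted coefficients converge quickly to fixed ones. Such convergence generally fails when the number of active covariates is comparable to the sample size. We show that it is not needed. If each unit is left out of the fit that adjusts it, the estimator is exactly unbiased and asymptotically normal under complete randomization for the Ridge, Lasso, Elastic Net, SCAD, and Adaptive Lasso with estimated weights. Covariates and potential outcomes are deterministic, and the fits may remain random in the limit. The main requirement is an eigenvalue condition. For the Elastic Net it holds in every dimension once the $l_2$ parameter is comparable to the largest eigenvalue of the Gram matrix. The asymptotic variance contains an additional trace term. We give a conservative variance estimator, and a calibrated estimator that is asymptotically at least as efficient as the difference in means. Normality can fail for a smooth, strongly convex penalty that does not act coordinatewise.

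\medskip
\noindent\textbf{Keywords}

\noindent randomized experiment, Neyman--Rubin model, leave-one-out, Lasso, Ridge, Elastic Net, Adaptive Lasso, proportional asymptotics
\end{abstract}

\section{Introduction}

Random assignment of treatment justifies causal inference without a model for the outcomes. In the Neyman--Rubin framework \cite{neyman,rubin}, the potential outcomes and covariates of the $n$ units are fixed numbers and only the assignment is random. The difference in means is then unbiased for the average causal effect (ACE). With a fixed number $p$ of covariates, separate least squares adjustments in the two groups can only lower its asymptotic variance \cite{lin}.

For large $p$, Bloniarz et al.\ \cite{blon} replaced least squares by the Lasso, and Liu and Yang \cite{ly} treated general coordinatewise penalties. The main theorem of \cite{ly} states that the adjusted estimator is asymptotically normal, and no less efficient than the difference in means, provided that the fits are \emph{mean risk consistent}. This means that replacing them by fixed projection coefficients changes each adjustment by $o_p(n^{-1/2})$. The condition is verified there for the Ridge when $p\log p=o(\sqrt n)$. For the Elastic Net, and for the Adaptive Lasso with given weights, it is verified when the sparsity $s$ of the projection satisfies $s\log p=o(\sqrt n)$. The case $p/n\to c>0$ is left open even for the Ridge.

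Later work under the same model has followed three lines. The first corrects the bias of least squares. Up to logarithms, \cite{leiding} allows $p=o(n^{2/3})$ and \cite{cmo} allows $p=o(n^{3/4})$. Lu, Yang and Wang \cite{lyw} reach $p<n$ with $p\asymp n$ by using the Gram matrix of all units, which makes the estimator a quadratic function of the assignment. The second line splits the sample. Conditional cross-fitting \cite{lsld} accommodates general learners whose predictions converge to a deterministic target, and Kakehi \cite{kakehi} proves such convergence for a version of the Lasso without sparsity. The third line leaves out one unit at a time, which gives exact unbiasedness \cite{loop,spiess}. Abadie et al.\ \cite{loora} prove normality for a Ridge estimator of this type, under assumptions that keep $p$ bounded.

For independent and identically distributed units, \cite{wager} studies risk consistent adjustments and Gaussian designs, and \cite{bz} proves normality of debiased convex estimators under Gaussian designs. Fava \cite{fava} obtains a limit theorem for cross-fitting without a deterministic target, assuming a locality property of the learner. To our knowledge, none of these works covers a nonsmooth fit that remains random in the limit when the covariates are fixed.

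\textbf{Our contributions} are the following.
\begin{enumerate}
\item We remove the consistency assumption from the theorem of \cite{ly}. The leave-one-out form of their estimator is asymptotically normal for coordinatewise piecewise quadratic penalties, convex or not. The fits are the ordinary within-group ones, and they may have of order $n$ nonzero coefficients or more. No folds or auxiliary randomization are used. Some correction is unavoidable, since the original estimator can be inconsistent in this regime.
\item We identify the asymptotic variance and estimate it conservatively. The efficiency guarantee of \cite{ly} fails for inconsistent fits. We restore it by a calibration step that also combines tuning parameters.
\item We apply the theory to the Ridge, the Elastic Net, and the Adaptive Lasso with weights estimated from the same data. For the uncorrected Ridge estimator we also weaken $p\log p=o(\sqrt n)$ to $p=o(\sqrt n)$.
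\end{enumerate}

The key step shows that a penalized fit, viewed as a function of the assignment, is close to a polynomial of bounded degree in a discrete Sobolev norm. It rests on a dimension-free chain rule (Lemma~\ref{l:chain}). This rule is a discrete relative of the continuity of composition operators proved in \cite{ancona,mm}.

Section 2 defines the estimator and Section 3 states the results. Section 4 works out three examples, and Section 5 concludes. The proofs are in the Appendix.

\section{Causal effect estimation with leave-one-out adjustment}

\subsection{Framework and notations}

Unit $i\in[n]=\{1,\dots,n\}$ has potential outcomes $a_i$ under treatment and $b_i$ under control, and covariates $\bx_i\in\mathbb R^p$. All of these are deterministic and may change with $n$, as may $p$. We centre the covariates so that $\sum_i\bx_i=0$, and write $X=(\bx_1,\dots,\bx_n)^T$.

The treatment group $A$ is a uniformly random subset of size $n_A$, and the control group $B$ is its complement, of size $n_B$. Put $T_i=\ind\{i\in A\}$, $p_A=n_A/n$ and $p_B=n_B/n$. We write $\bar a_C$ for the average of $a$ over a set $C$ and $\bar a$ for its average over $[n]$, and likewise for other quantities. The ACE is $\tau=\bar a-\bar b$.

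\subsection{Penalized regression adjustment}

Let $\cC$ be the family of sets of size $n_A$, $n_A-1$ or $n_A-2$. For $C\in\cC$, fix a minimizer
\begin{equation}\label{fit}
\hb^{(a)}(C)\in\argmin_\beta\Big[\frac1{2n_A}\sum_{i\in C}\big(a_i-\bar a_C-(\bx_i-\bar\bx_C)^T\beta\big)^2+\sum_{l=1}^p\rho_l(\beta_l)\Big].
\end{equation}
Define $\hb^{(b)}$ in the same way from $b$ and $n_B$, possibly with other penalties. The estimator of \cite{ly} is
\[
\pen=\big[\bar a_A-\bar\bx_A^T\hb^{(a)}(A)\big]-\big[\bar b_B-\bar\bx_B^T\hb^{(b)}(B)\big].
\]
Note that $\bar\bx_A=(p_B/n_A)\sum_{j\in A}(\bx_j-\bar\bx_B)$. Omitting unit $j$ from the fit in the $j$th term gives
\begin{equation}\label{loo}
\begin{split}
\loo={}&\Big[\bar a_A-\frac{p_B}{n_A}\sum_{j\in A}(\bx_j-\bar\bx_B)^T\hb^{(a)}(A\setminus j)\Big]\\
&-\Big[\bar b_B-\frac{p_A}{n_B}\sum_{j\in B}(\bx_j-\bar\bx_A)^T\hb^{(b)}(B\setminus j)\Big].
\end{split}
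\end{equation}
This construction and its unbiasedness are due in essence to \cite{loop,spiess}. Our subject is its distribution.

\section{Theoretical results}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_\infty$ for the maximum norm and $|\cdot|_0$ for the number of nonzero entries. For $u,v\in\mathbb R^n$, $\sigma_u^2$ and $\sigma_{u,v}$ are the variance and covariance over all units, while $s_A^2(u)$ and $s_A(u,v)$ are those over $A$. Let $\Sigma=X^TX/n$ and $\hat\Sigma_C=n_A^{-1}\sum_{i\in C}(\bx_i-\bar\bx_C)(\bx_i-\bar\bx_C)^T$. The relation $\ad$ means that the L\'evy distance between two laws tends to zero.

For all $i\in[n]$, the leave-one-out residuals are
\[
e_i^{(a)}=a_i-\bx_i^T\hb^{(a)}(A\setminus i),\qquad e_i^{(b)}=b_i-\bx_i^T\hb^{(b)}(B\setminus i),
\]
where $A\setminus i=A$ if $i\notin A$. The influence of unit $j$ on the prediction for unit $i$ is recorded in an observable matrix $G$. Its diagonal is zero, and for $j\ne i$,
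\[
G_{ij}=\begin{cases}
\phantom{-}\dfrac{p_B}{p_A}\,\bx_i^T\Big\{\ave\limits_{l\in A\setminus i}\hb^{(a)}(A\setminus\{i,l\})-\hb^{(a)}(A\setminus\{i,j\})\Big\},&j\in A,\\[2ex]
-\dfrac{p_A}{p_B}\,\bx_i^T\Big\{\ave\limits_{l\in B\setminus i}\hb^{(b)}(B\setminus\{i,l\})-\hb^{(b)}(B\setminus\{i,j\})\Big\},&j\in B.
\end{cases}
\]

\subsection{Asymptotic normality of the leave-one-out adjusted ACE estimator}

Throughout, $L\ge2$ is a constant. Every assumption stated for the treatment group is also imposed on the control group.

\begin{condition}\label{c1}
The proportion $p_A$ converges to a limit in $(0,1)$.
\end{condition}

\begin{condition}\label{c2}
$\sigma_a^2\le L$ and $\max_i|a_i-\bar a|=o(\sqrt n)$.
\end{condition}

\begin{condition}\label{c3}
No fitted value dominates: $\max_{i\in[n]}|\bx_i^T\hb^{(a)}(A)|=o_p(\sqrt n)$.
\end{condition}

\begin{condition}\label{c4}
Each $\rho_l$ is minimized at $0$ and is piecewise quadratic with at most $L$ pieces. There is $\mu_l\in[-L,L]$ such that $\rho_l(t)-\mu_lt^2/2$ is convex.
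\end{condition}

\begin{condition}\label{c5}
Let $k\le p$ satisfy $|\hb^{(a)}(C)|_0\le k$ for all $C\in\cC$; the choice $k=p$ is allowed. Put $\cS=\{h:|h|=1,\ |h|_0\le2k\}$ and
\[
\kappa(C)=\min_{h\in\cS}\Big\{h^T\hat\Sigma_Ch+\sum_l\mu_lh_l^2\Big\},\qquad \ell_i=\frac1n\max_{h\in\cS}(\bx_i^Th)^2.
\]
Assume that $P\{\kappa(A)\ge1/L\}\to1$, and that either

(i) $\lambda_{\max}(\Sigma)\le L$, or

(ii) $\max_{h\in\cS}h^T\Sigma h\le L$ and $\max_i\ell_i\to0$.
\end{condition}

Conditions \ref{c2} and \ref{c3} are of the Lindeberg type used in \cite{lyw}, and they replace the fourth moment conditions of \cite{ly}. Condition \ref{c4} covers the Ridge, Lasso, Elastic Net, SCAD and MCP. Alternative (i) permits $k\asymp n$ or more. Alternative (ii) is meant for sparse fits with $p\gg n$. For bounded covariates its leverage requirement holds whenever $k=o(n)$.

\begin{thm}\label{t:main}
We have $E\loo=\tau$. Under Conditions \ref{c1}--\ref{c5}, there is a bounded deterministic sequence $\sigma_n\ge0$ such that
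\[
\sqrt n(\loo-\tau)\ad\cN(0,\sigma_n^2),
\]
\begin{equation}\label{var}
\sigma_n^2=\frac{\sigma^2_{e^{(a)}}}{p_A}+\frac{\sigma^2_{e^{(b)}}}{p_B}-\sigma^2_{e^{(a)}-e^{(b)}}+\frac{\tr(G^2)}n+o_p(1).
\end{equation}
Suppose in addition that, for some deterministic $\beta^{(a)},\beta^{(b)}$,
\begin{equation}\label{cons}
|X(\hb^{(a)}(A)-\beta^{(a)})|^2+|X(\hb^{(b)}(B)-\beta^{(b)})|^2=o_p(n).
\end{equation}
Then \eqref{var} holds without the trace term and with the residuals $a-X\beta^{(a)}$ and $b-X\beta^{(b)}$.
\end{thm}

The last statement recovers the variance in \cite{ly}, with no rate of convergence required. In \eqref{var}, only the third term involves both potential outcomes of a unit. We drop it and define
\[
\hat\sigma^2=\frac{s_A^2(e^{(a)})}{p_A}+\frac{s_B^2(e^{(b)})}{p_B}+\frac{\tr(G^2)}n.
\]

\begin{thm}\label{t:var}
Under Conditions \ref{c1}--\ref{c5}, $\hat\sigma^2=\sigma_n^2+\sigma^2_{e^{(a)}-e^{(b)}}+o_p(1)$. If $\liminf\sigma_n>0$, the Wald interval based on $\loo$ and $\max(\hat\sigma^2,0)$ therefore has at least its nominal coverage asymptotically.
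\end{thm}

An inconsistent fit can increase the variance (Example 2). We prevent this by calibration, following the idea of \cite{cf}. Take a fixed number $Q$ of fits in each group, for instance along a grid of tuning parameters. For $\nu=(\nu^{(a)},\nu^{(b)})\in\mathbb R^{2Q}$, put $\hb_\nu^{(a)}=\sum_q\nu_q^{(a)}\hb_q^{(a)}$, and define $\hb_\nu^{(b)}$ likewise. Let $\loo(\nu)$ and $\hat\sigma^2(\nu)$ be computed from these combinations. Set $\phi_i=\bx_i^T\{\hb^{(a)}_\nu(A\setminus i)-\hb^{(b)}_\nu(B\setminus i)\}$ and
\[
\tilde\sigma^2(\nu)=\hat\sigma^2(\nu)+2\{s_A(a,\phi)-s_B(b,\phi)\}-\sigma_\phi^2.
\]
Let $\hat\nu$ minimize $\tilde\sigma^2$ over a fixed compact convex set $\Theta$ containing $0$.

\begin{thm}\label{t:cal}
Assume Conditions \ref{c1}--\ref{c5} for every fit, and let $\sigma_n^2(\nu)$ be the asymptotic variance of $\loo(\nu)$. Then
\[
\sqrt n\{\loo(\hat\nu)-\tau\}\ad\cN\Big(0,\min_{\nu\in\Theta}\sigma_n^2(\nu)\Big),
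\]
and this variance is at most $\sigma_n^2(0)=n\Var(\bar a_A-\bar b_B)$. The estimator $\min\{\hat\sigma^2(\hat\nu),\tilde\sigma^2(\hat\nu)\}$ is asymptotically conservative. In every sample it is at most Neyman's estimator $s_A^2(a)/p_A+s_B^2(b)/p_B$.
\end{thm}

\subsection{Ridge adjusted ACE estimator}

Let $\rho_l(t)=\lambda t^2/2$, where $\lambda\ge0$ and $\Sigma+\lambda I$ is invertible.

\begin{thm}\label{t:ridge}
Assume Conditions \ref{c1} and \ref{c2}.

(a) If Condition \ref{c3} holds and $P\{\hat\Sigma_A+\lambda I\succeq(\Sigma+\lambda I)/L\}\to1$, the conclusions of Theorems \ref{t:main}--\ref{t:cal} hold, whatever $p$ is. The matrix inequality is automatic if $\lambda_{\max}(\Sigma)\le(L-1)\lambda$.

(b) Suppose that $\lambda_{\min}(\Sigma+\lambda I)\ge1/L$, $\max_ln^{-1}\sum_ix_{il}^4\le L$ and $p=o(\sqrt n)$. Then the assumptions of (a) hold, \eqref{cons} holds with the population Ridge coefficients, and $\sqrt n(\pen-\loo)\to0$ in probability.
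\end{thm}

\begin{remark}
Remark 1 of \cite{ly} asks about $p/n\to c$, which part (a) and Example 1 address. It also conjectures that their logarithmic factor can be removed (we read the limit printed there as $p/\sqrt n\to0$). Part (b) proves this under Condition \ref{c2}.
\end{remark}

\subsection{Elastic Net adjusted ACE estimator}

Let $\rho_l(t)=\lambda_{1,l}|t|+\lambda_2t^2/2$ with nonnegative parameters. The Lasso is the case $\lambda_2=0$.

\begin{thm}\label{t:en}
Under Conditions \ref{c1}--\ref{c3}, the conclusions of Theorems \ref{t:main}--\ref{t:cal} hold in each of the following cases.

(a) $0<\lambda_{\max}(\Sigma)\le L\lambda_2$, with $p$ and the $\lambda_{1,l}$ arbitrary.

(b) $\lambda_2\le L$, $\min_l\lambda_{1,l}\ge\lambda_1>0$, and the requirements on $\kappa$, $\Sigma$ and $\ell_i$ in Condition \ref{c5} hold with $\mu_l=\lambda_2$ and $k=\min\{p,\lfloor L\sigma_a^2/(p_A\lambda_1)^2\rfloor+1\}$.
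\end{thm}

\begin{remark}
In (b), $k$ is determined by the penalty level and not by any sparsity of the outcomes. Suppose, for illustration, that the population is an independent and identically distributed sample with $p=O(n)$, with outcomes having bounded fourth moments, and with sub-Gaussian covariate vectors whose covariance has eigenvalues bounded above and below. Standard bounds \cite{versh} then give (a) for fixed $\lambda_2>0$. They give (b) for the Lasso when $\sqrt n\lambda_1$ exceeds a large constant. Condition \ref{c3} follows from \eqref{bound}, \eqref{stab} and the independence of unit $i$ and $\hb^{(a)}(A\setminus i)$.
\end{remark}

\subsection{Adaptive Lasso adjusted ACE estimator}

Let $\check\beta(C)$ be a pilot fit of the form \eqref{fit}. On the same set $C$, use the penalties
\[
\rho_{l,C}(t)=\omega(|\check\beta_l(C)|)\,|t|+\lambda_2t^2/2,\qquad 0\le\lambda_2\le L.
\]
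Here $\omega\ge0$ is $L$-Lipschitz and $\omega'$ has total variation at most $L$. An example is $\omega(t)=\lambda_1/(t+\epsilon)$ with $\lambda_1\le L\epsilon^2$. Both stages are recomputed whenever units are left out.

\begin{thm}\label{t:ada}
Assume Conditions \ref{c1} and \ref{c2}. Let the pilot satisfy Conditions \ref{c3}, \ref{c4} and \ref{c5}(i). Let the second stage satisfy Conditions \ref{c3} and \ref{c5}(i) with $\mu_l=\lambda_2$. Then the conclusions of Theorems \ref{t:main}--\ref{t:cal} hold.
\end{thm}

\section{Examples}

In all three examples, $n$ is a multiple of four, $n_A=n/2$, and $a_i=\pm1$ with $\bar a=0$. The covariates are indicators multiplied by $\sqrt{n_A}$ and then centred. With $\varphi=\sqrt{n_A}\beta$, the Ridge with $\lambda=1$ minimizes half the residual sum of squares plus $|\varphi|^2/2$. Its fitted values are bounded, so Theorem \ref{t:ridge}(a) applies to it.

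\paragraph{Example 1: a correction is needed.} Give each unit with $a_i=1$ its own indicator, and let $b=0$. A treated unit with $a_i=1$ has $\varphi_i=(1-\alpha)/2$, where $\alpha$ is the intercept before centring. In the limit, $\alpha$ solves $(1-\alpha)/2+(-1-\alpha)=0$, so it tends to $-1/3$. The estimator $\pen$ is the mean of all $n$ fitted values. It tends in probability to $-1/3+(1/4)(2/3)=-1/6$, although $\tau=0$.

\paragraph{Example 2: the trace term and the need for calibration.} Arrange the units in pairs $\{i,i'\}$ with $a_i=a_{i'}$, and give each pair an indicator. The intercept and the centring contribute $o_p(1)$ to the fitted values, and may be ignored by Lemma \ref{l:tame}(b) and \eqref{cont}. Then $e_i^{(a)}=a_i(1-T_{i'}/2)$ and $e_i^{(b)}=b_i(1+T_{i'})/2$, so the fits do not converge.

If $b=a$, formula \eqref{var} gives $\sigma_n^2\to9/4$, against $4$ for the difference in means. If $b=-a$, then $G_{ii'}$ is asymptotically $a_i/2$. The trace term tends to $1/4$ and $\sigma_n^2\to1/2$, while the difference in means has variance zero.

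\paragraph{Example 3: strong convexity cannot replace Condition \ref{c4}.} Give every unit its own indicator, and let $b=0$ and $\hb^{(b)}=0$. The Ridge fit on $C$ is $\varphi^0_i(C)=\ind\{i\in C\}(a_i-\bar a_C)/2$. This is also its vector of in-sample residuals, extended by zero.

Fix a small $\epsilon>0$ and let $\pi(C)=\prod_{i\in C}a_i$. For sets with $|C|=n_A-1$ and $|\bar a_C|\le1/2$, put
\[
\zeta_i(C)=\epsilon n^{-1/2}a_i\pi(C)\ind\{i\notin C\},\qquad\varphi(C)=\varphi^0(C)+\zeta(C).
\]
These points are at least $1/5$ apart. Take a smooth function $J$ with $J(0)=1$ and $J=0$ on $[1/100,\infty)$, and replace $|\varphi|^2/2$ by
\[
\rho(\varphi)=\tfrac12|\varphi|^2-\sum_C\zeta(C)^T(\varphi-\varphi(C))\,J(|\varphi-\varphi(C)|^2).
\]
At most one summand is nonzero at any point. The gradient and Hessian of $\rho$ therefore differ from those of the Ridge penalty by $O(\epsilon)$, in Euclidean and operator norm. Hence $\rho$ is smooth and strongly convex, and the fitted values remain bounded.

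The gradient of $\rho$ at $\varphi(C)$ is $\varphi^0(C)$, so the fit on $C$ is $\varphi(C)$. By \eqref{loo}, with probability tending to one,
\[
\sqrt n(\loo-\tau)=\sqrt n\,\bar a_A-\tfrac\epsilon2\,\pi(A)(1-\bar a_A\bar a_B).
\]
Here $\bar a_A$ is an affine function of a hypergeometric count and $\pi(A)$ is the parity of that count. The hypergeometric law is unimodal and its largest atom tends to zero. So the limit law is that of a standard normal variable plus an independent fair sign times $\epsilon/2$. Its characteristic function has zeros, so it is not normal.

\section{Conclusion}

Once each unit is left out of its own adjustment, penalized regression supports randomization-based inference without converging to anything. The variance acquires a trace term, which can be estimated from $O(n^2)$ refits, and calibration preserves the comparison with the difference in means.

Our assumptions do not contain all earlier ones. For sparse fits we use sparse eigenvalues where \cite{ly} uses cone invertibility. The quadratic estimator of \cite{lyw} needs no lower bound on within-group eigenvalues, and cross-fitting \cite{lsld} applies to any convergent learner. We obtain no rate in the normal approximation. The Elastic Net with $k\asymp n$ and strongly spiked covariates also remains open.

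\appendix
\section{Proof of the results}

We assume $\bar a=\bar b=0$, which loses no generality, and take $n$ large. The letter $K$ denotes a constant independent of $n$, and $K_D$ may also depend on a degree $D$. For a random vector or matrix $F$, $\|F\|=(E|F|^2)^{1/2}$ and $\|F\|_4=(E|F|^4)^{1/4}$. Functions take values in Euclidean spaces of arbitrary dimension, and their dependence on $n$ is suppressed.

\subsection{Some useful lemmas}

\paragraph{Slices.} For $m\in\{n_A-2,n_A-1,n_A\}$, let $\Omega_m$ be the family of $m$-subsets of $[n]$ with the uniform law. We identify a set with its indicator vector $t$. An edge joins $C$ to $C'=(C\setminus j)\cup i$, where $j\in C$ and $i\notin C$, and we write $\nabla f=f(C')-f(C)$. With sums running over the neighbours $C'$ of $C$, define
\[
\cL f=-\frac1n\sum\nabla f,\qquad\Gamma(f)=\frac1{2n}\sum|\nabla f|^2,\qquad\cE(f)=E\Gamma(f)=E\langle f,\cL f\rangle.
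\]
Put $\|f\|_\cE^2=\|f\|^2+\cE(f)$. For a function $F$ on edges, put $\|F\|_*^2=(2n)^{-1}E\sum|F|^2$, so that $\cE(f)=\|\nabla f\|_*^2$. A multilinear polynomial $g(t)$ is \emph{harmonic} if $\Delta g=0$, where $\Delta=\sum_i\partial_i$.

\paragraph{Coupling.} Following H\'ajek \cite{hajek}, let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. Let $C_m$ index the $m$ smallest, with ties broken by index. Put $A=C_{n_A}$, $Z_i=\ind\{U_i\le p_A\}$ and $\chi_i=(Z_i-p_A)/\sqrt{p_Ap_B}$. Then $P(\ind\{i\in C_m\}\ne Z_i)\to0$. For the control group we use $1-U_i$.

A polynomial has an expansion $F(Z)=\sum_d\sum_{s\in[n]^d}F_d(s)\chi_{s_1}\cdots\chi_{s_d}$, where $F_d$ is symmetric and vanishes on repeated indices. For $1\le e\le d$, let $F_{d,e}$ be $F_d$ arranged as a matrix. Its rows are indexed by $(s_1,\dots,s_e)$, and its columns by the remaining indices together with the coordinate of $F$.

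\begin{lem}[Known results]\label{l:known}
(a) \cite{fm} Each function $f$ on $\Omega_m$ is represented by a unique harmonic polynomial of degree at most $\min(m,n-m)$, and no polynomial representing $f$ has lower degree. Its homogeneous parts $f^{=d}$ are orthogonal, and $\cL f^{=d}=n^{-1}d(n+1-d)f^{=d}$. This eigenvalue lies in $[d/2,d]$. Harmonic polynomials are invariant under adding a constant to all variables. The homogeneous ones of degree $d$ form an irreducible representation of the symmetric group, which contains $\prod_{l\le d}(t_{2l-1}-t_{2l})$.

(b) \cite[Chapter 10]{od} If $\deg F\le D$, then $\|F(Z)\|_4\le K_D\|F(Z)\|$. The vector case follows from the scalar case by Minkowski's inequality.

(c) \cite{tal} Under a product measure, $P(\mathcal B)\,P\{d(U,\mathcal B)>x\}\le e^{-x^2/4}$, where
\[
d(u,\mathcal B)=\sup_{\alpha\ge0,\,|\alpha|\le1}\ \inf_{u'\in\mathcal B}\sum_i\alpha_i\ind\{u_i\ne u_i'\}.
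\]

(d) Let $S(Z)$ be real and centred, with bounded degree and variance. If $\max_i\|\partial_iS(Z)\|\to0$ and $|S_{d,e}S_{d,e}^T|\to0$ for $1\le e<d$, then $S(Z)\ad\cN(0,\Var S(Z))$. This is the Gaussian theorem of \cite{np,pt} combined with the invariance principle of \cite{moo}.
\end{lem}

We write $f^{\le D}$ and $f^{>D}$ for the corresponding sums of the parts $f^{=d}$. The next lemma is a variant of the invariance principle of \cite{fm}.

\begin{lem}\label{l:couple}
Uniformly over multilinear $g$ of degree at most $D$,
\[
\|g(C_m)\|_4\le K_D\|g(Z)\|,\qquad\|g(C_m)-g(Z)\|\le o(1)\|g(Z)\|+K_Dn^{-1/2}\|\Delta g(Z)\|.
\]
\end{lem}

Consider a sequence of functions on slices with $\|f\|_\cE=O(1)$. We call it \emph{tame} if $\lim_{D\to\infty}\limsup_n\cE(f^{>D})=0$, and \emph{faint} if $\|f\|\to0$.

\begin{lem}\label{l:tame}
(a) Tame sequences form a linear space that is closed for the seminorm $\limsup_n\|\cdot\|_\cE$. It contains all sequences with $\|f\|+\|\cL f\|=O(1)$.

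(b) If $f$ is tame and faint, then $\|f\|_\cE\to0$.

(c) If $\|f\|_\cE=O(1)$, then along some subsequence $f$ is the sum of a tame and a faint sequence.

(d) If $\deg f\le D$, then $\|\Gamma(f)\|\le K_D\cE(f)$. If $f$ is tame and $P(\mathcal B)\to0$, then $E[\ind_{\mathcal B}\Gamma(f)]\to0$.
\end{lem}

\begin{lem}[Chain rule]\label{l:chain}
Let $\eta$ act coordinatewise by $\eta_l(x)=\int_0^x\eta_l'$, where each $\eta_l'$ has supremum norm and total variation at most $K$. On each edge, let $\Lambda[z]$ be the diagonal matrix with entries $\int_0^1\eta_l'(z_l(C)+x\nabla z_l)\,dx$. If $y$ is tame and $w$ is faint, then $\eta(y)$ is tame, $\eta(y+w)-\eta(y)$ is faint, and
\[
\big\|\nabla\{\eta(y+w)-\eta(y)\}-\Lambda[y+w]\nabla w\big\|_*\to0.
\]
\end{lem}

For $f:\Omega_{n_A-1}\to\mathbb R^n$, define $\delta_Af=n^{-1}\sum_{j\in A}\sum_{i\in B}(f_j-f_i)(A\setminus j)$. Define $\delta_B$ by exchanging the groups.

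\begin{lem}\label{l:div}
$E\delta_Af=0$ and $\|\delta_Af\|\le K\|f\|_\cE$.
\end{lem}

A sequence of polynomials of bounded degree is \emph{diffuse} if $\|F(Z)\|=O(1)$ and all matrices $F_{d,e}$ with $1\le e\le d$ tend to zero in operator norm. In the next lemma, all polynomials are evaluated at $Z$.

\begin{lem}\label{l:diffuse}
(a) Sums and bounded linear images of diffuse sequences are diffuse. If $F$ is diffuse, so is $(\partial_jF)_{j\le n}$, and $\max_j\|\partial_jF\|\to0$.

(b) Let $F=(F^1,\dots,F^n)$ be diffuse, where the block $F^i$ is free of $t_i$ and $\max_i\|F^i\|\to0$. Then $(t_iF^i)_{i\le n}$ is diffuse.

(c) If $F$ and $F'$ are diffuse, then $\Var\langle F,F'\rangle\to0$.

(d) If $F$ is as in (b), with scalar blocks, then $S=\sum_i(Z_i-p_A)F^i$ satisfies $S\ad\cN(0,\Var S)$.
\end{lem}

A map $f:\cC\to\mathbb R^n$ is \emph{regular} if $\sup|f|\le K$, $f$ is tame on each of the three slices, and the following holds. There are $\epsilon_n\to0$ and $\cG\subset\Omega_{n_A}$ with $P(A\in\cG)\to1$ such that, for every $A\in\cG$:
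\begin{itemize}
\item[(R1)] $|f(A)|_\infty+|f(C)-f(A)|\le\epsilon_n$ for all $C\in\cC$ contained in $A$;
\item[(R2)] there are weights $W_i(A)\in[0,\epsilon_n]$ with sum at most $K$ such that $|f(A)-f(A')|^2\le\sum_{i\in A\triangle A'}W_i(A)$ for all $A'\in\cG$.
\end{itemize}
Regular maps form a linear space. By Condition \ref{c2}, it contains the constant map $n^{-1/2}a$. A fit is \emph{regular} if there is a regular $f$ such that, with probability tending to one, $f(C)=n^{-1/2}X\hb^{(a)}(C)$ for all $C\in\cC$ contained in $A$.

\begin{lem}\label{l:approx}
Let $f$ be regular, and let $g$ be the harmonic polynomial representing $f^{\le D}$ on $\Omega_{n_A}$. For each $D$, $g$ is diffuse and $\max_i\|g_i(Z)\|\to0$. On each of the three slices, $\lim_D\limsup_n\|f-g\|_\cE=0$.
\end{lem}

\begin{lem}\label{l:regular}
Under Conditions \ref{c1}--\ref{c5}, the fit \eqref{fit} is regular.
\end{lem}

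\subsection{Proof of theorems}

The proofs of Theorems \ref{t:main}--\ref{t:cal} use Conditions \ref{c3}--\ref{c5} only through Lemma \ref{l:regular}. They therefore apply to all regular fits.

\subsubsection{Proof of Theorems \ref{t:main} and \ref{t:var}}

\emph{Step 1: reduction to polynomials.} For a pair of maps $f=(f^a,f^b)$, define
\[
S(f)=\delta_Af^a/p_A-\delta_Bf^b/p_B,\qquad e_i^a(f)=f_i^a(A\setminus i),\qquad e_i^b(f)=f_i^b(B\setminus i).
\]
For $j\in A\setminus i$, let
\[
G_{ij}(f)=\frac{p_B}{p_A}\Big\{f_i^a(A\setminus\{i,j\})-\ave_{l\in A\setminus i}f_i^a(A\setminus\{i,l\})\Big\}.
\]
For $j\in B\setminus i$, use $f^b$, $B$ and the factor $-p_A/p_B$. Take $f^a=n^{-1/2}(a-X\hb^{(a)})$, and $f^b$ likewise. Then these quantities equal $\sqrt n(\loo-\tau)$, $n^{-1/2}e^{(a)}$, $n^{-1/2}e^{(b)}$ and $n^{-1/2}G$. Unbiasedness follows from Lemma \ref{l:div}.

From now on we replace $f^a,f^b$ by their regular versions. This changes nothing outside an event of vanishing probability. Set $\sigma_n=\|S(f)\|$.

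The four quantities are linear in $f$ and satisfy
\begin{equation}\label{cont}
\|S(f)\|+\|e^a(f)\|+\|e^b(f)\|+\|G(f)\|\le K\|f\|_\cE,
\end{equation}
where the right side is summed over both groups and all three slices. For $S$ this is Lemma \ref{l:div}. For $e^a$, note that given $T_i$, the set $A\setminus i$ is uniform among the sets of its size that avoid $i$. Such sets form a fraction of the slice that is bounded below. For $G$, write $\sum_{j\in A}G_{ij}(f)^2$ as a sum of squared pairwise differences. Given $T_i$, its mean is at most $Kn$ times the average of $(\nabla f_i^a)^2$ over the edges that avoid $i$. This is at most $K\cE(f_i^a)$. Summing over $i$ proves \eqref{cont}.

In particular, $\sigma_n$ is bounded. The remaining assertions concern the law of $S$ and bounded quadratic forms in $e^a,e^b,G$. By \eqref{cont} and Lemma \ref{l:approx}, it suffices to prove them for the polynomials $g=(g^a,g^b)$ at each fixed $D$.

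\emph{Step 2: passage to independent assignments.} Let $u_i^a(t)$ be $g_i^a(t)$ with $t_i$ set to $0$. Let $u_i^b(t)$ be $g_i^b(1-t)$ with $t_i$ set to $1$. We have $u_i^a=g_i^a-t_i\partial_ig_i^a$ and $\Delta u_i^a=-\partial_ig_i^a$. By Lemma \ref{l:diffuse}, $u^a$ is diffuse. Also $\max_i\|u_i^a(Z)\|\to0$ and $\|\Delta u^a(Z)\|=O(1)$. The same holds for $u^b$ and for $u=u^a/p_A+u^b/p_B$. Clearly $e^a(g)=u^a(T)$ and $e^b(g)=u^b(T)$.

Let $N=\sum_lt_l\partial_l=\sum_l(t_l-p_A)\partial_l+p_A\Delta$. The first sum on the right multiplies the part of degree $d$ in $\chi$ by $d$. Hence $Ng^a$ and $Nu^a$ have bounded norm at $Z$, and also at $T$ by Lemma \ref{l:couple}.

Write $\simeq$ when the norm of the difference tends to zero. Since $g^a(A\setminus j)=g^a(T)-\partial_jg^a(T)$ for $j\in A$,
\[
\delta_Ag^a=\sum_i(T_i-p_A)u_i^a(T)+\frac1n\sum_{i\in B}Ng_i^a(T)\simeq\sum_i(T_i-p_A)u_i^a(T).
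\]
Likewise, $G_{ij}(g)=(p_B/p_A)\{-\partial_ju_i^a(T)+Nu_i^a(T)/|A\setminus i|\}$ for $j\in A\setminus i$. The second terms form a matrix of norm $O(n^{-1/2})$. Treating the control group in the same way, we obtain $S(g)\simeq\tilde S(T)$ and $G(g)\simeq\tilde G(T)$, where
\[
\tilde S=\sum_i(t_i-p_A)(u_i-c),\qquad\tilde G_{ij}=-\frac{p_B}{p_A}t_j\partial_ju_i^a-\frac{p_A}{p_B}(1-t_j)\partial_ju_i^b.
\]
The constant $c=n^{-1}\sum_iEu_i(Z)=O(n^{-1/2})$ could be inserted because $\sum_i(T_i-p_A)=0$.

If each $v_i$ is free of $t_i$, expanding $v_i$ in $Z_j$ and $v_j$ in $Z_i$ gives
\begin{equation}\label{stein}
E\Big\{\sum_i(Z_i-p_A)v_i\Big\}^2=p_Ap_B\sum_iEv_i^2+(p_Ap_B)^2\sum_{i\ne j}E[\partial_jv_i\,\partial_iv_j].
\end{equation}
This is the Bernoulli form of the second order Stein formula used in \cite{bz}.

Now $\Delta\tilde S=\sum_i(u_i-c)+\sum_i(t_i-p_A)\Delta u_i$. At $Z$, the first sum has norm $o(\sqrt n)$ by Lemma \ref{l:diffuse}(c), and the second has norm $O(1)$ by \eqref{stein}. Also $\|\Delta\tilde G(Z)\|=O(1)$. Lemma \ref{l:couple} therefore allows us to replace $T$ by $Z$ in $\tilde S$, $\tilde G$, $u^a$, $u^b$, and in vectors such as $(t_iu_i^a)_i$.

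\emph{Step 3: limits.} By Lemma \ref{l:diffuse}(d), $\tilde S(Z)$ is asymptotically normal. Its variance is \eqref{stein} with $v_i=u_i-c$. By Lemma \ref{l:diffuse}(c), the first term of \eqref{stein} equals $p_Ap_B\sum_i(u_i-\bar u)^2+o_p(1)$. This gives the first three terms of \eqref{var}, because
\[
p_Ap_B(x/p_A+y/p_B)^2=x^2/p_A+y^2/p_B-(x-y)^2.
\]
The matrices $\tilde G$ and $\tilde G^T$ are diffuse by Lemma \ref{l:diffuse}(a,b), so $\tr(\tilde G^2)$ has vanishing variance. The derivatives appearing in $\tilde G_{ij}\tilde G_{ji}$ are free of both $t_i$ and $t_j$. Averaging over $Z_i$ and $Z_j$ shows that $E\tr(\tilde G^2)$ is the second term of \eqref{stein}. This proves \eqref{var}.

Let $v,v'$ be any of $u^a$, $u^b$, $n^{-1/2}a$, $n^{-1/2}b$ and $n^{-1/2}(1,\dots,1)$. The sums $p_A^{-1}\sum_iZ_iv_iv_i'$ and $\sum_iv_iv_i'$ have the same mean. Their variances vanish by Lemma \ref{l:diffuse}(b,c). The same holds with $p_B^{-1}(1-Z_i)$ as weights. Hence
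\begin{equation}\label{mom}
s_A(v,v')-\sigma_{v,v'}=o_p(1),\qquad s_B(v,v')-\sigma_{v,v'}=o_p(1)
\end{equation}
for all $v,v'\in\{a,b,e^{(a)},e^{(b)}\}$. Theorem \ref{t:var} follows.

Finally, under \eqref{cons}, the map $f^a-n^{-1/2}(a-X\beta^{(a)})$ is tame. By (R1) and boundedness, it is faint on each slice. By Lemma \ref{l:tame}(b) and \eqref{cont}, we may replace $f^a$ and $f^b$ by constant maps, for which $G(f)=0$. \qed

\subsubsection{Proof of Theorem \ref{t:cal}}

The combined fits are regular. Their regular versions give $S(f_\nu)=S_0+\nu^TV$ for a random vector $V$, and $\sigma_n^2(\nu)=\|S_0+\nu^TV\|^2$. Since $e^{(a)}-e^{(b)}=a-b-\phi$, Theorem \ref{t:var} and \eqref{mom} yield
\[
\tilde\sigma^2(\nu)=\sigma_n^2(\nu)+\sigma^2_{a-b}+o_p(1).
\]
The remainders here and in Theorem \ref{t:var} are quadratic polynomials in $\nu$, so they vanish uniformly on $\Theta$.

Let $\nu_n$ minimize $\sigma_n^2$ on $\Theta$, and let $M=EVV^T$. By convexity of $\Theta$,
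\[
(\hat\nu-\nu_n)^TM(\hat\nu-\nu_n)\le\sigma_n^2(\hat\nu)-\sigma_n^2(\nu_n)=o_p(1).
\]
The vector $V$ lies in the range of $M$, and $EV^TM^+V\le2Q$, where $M^+$ is the pseudoinverse. Cauchy--Schwarz gives $(\hat\nu-\nu_n)^TV=o_p(1)$. Now apply Theorem \ref{t:main} at $\nu_n$. The claims on the variance estimator follow from the uniform expansions and from $\tilde\sigma^2(\hat\nu)\le\tilde\sigma^2(0)$. \qed

\subsubsection{Proof of Theorems \ref{t:ridge}, \ref{t:en} and \ref{t:ada}}

These proofs use the notation and bounds in the proof of Lemma \ref{l:regular}.

\emph{Theorem \ref{t:ridge}.} Rotate the covariates so that $\Sigma$ is diagonal, with entries $d_l$, and divide covariate $l$ by $(d_l+\lambda)^{1/2}$. Predictions are unchanged. In the new coordinates, the penalty has $\mu_l=\lambda/(d_l+\lambda)$, and $\Sigma+\mathrm{diag}(\mu)=I$. So Conditions \ref{c4} and \ref{c5}(i) hold with $k=p$, which proves (a).

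In (b), the new covariates have $\ell_i=|\bx_i|^2/n$ and $\sum_i\ell_i^2\le Kp^2/n\to0$. For any vectors $v_i$, sampling without replacement gives $E|\bar v_A-\bar v|^2\le Kn^{-2}\sum_i|v_i|^2$. Apply this to $\bx_i\bx_i^T$, $\bx_i$, $a_i$ and $a_i\bx_i$. We get $|\hat\Sigma_A-\Sigma|=o_p(1)$ and $|\hb^{(a)}(A)-X^Ta/n|=o_p(1)$. These give the matrix inequality and \eqref{cons}. Condition \ref{c3} follows from \eqref{bound} and $\max_i\ell_i\to0$.

With probability tending to one, \eqref{stab2} gives, for all $i$ and all $j\in A$,
\[
|\bx_i^T\{\hb^{(a)}(A)-\hb^{(a)}(A\setminus j)\}|\le K|r_j(A)|(\ell_i+\ell_j+1/n).
\]
By Cauchy--Schwarz and \eqref{bound}, $\sqrt n|\pen-\loo|\le K(\sum_i\ell_i^2+1/n)^{1/2}\to0$. \qed

\emph{Theorem \ref{t:en}.} For (a), divide $X$ by $\sqrt{\lambda_2}$ and take $\mu_l=1$ and $k=p$.

For (b), only the bound on the support has to be checked. Suppose that $k<p$ and that $\hb^{(a)}(C)$ is nonzero on a set $J$ of size $k$. The KKT condition gives $|v_l(C)|\ge\lambda_1$ on $J$. Comparison with $\beta=0$ gives $\sum_{i\in C}r_i(C)^2\le n\sigma_a^2$. Therefore $k\lambda_1^2\le|v_J(C)|^2\le L\sigma_a^2/p_A^2$, contrary to the choice of $k$. \qed

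\emph{Theorem \ref{t:ada}.} We show that the second stage is regular. Mark the pilot quantities with a check, and let $\psi$ be the product of the two cutoffs.

The bound \eqref{bound} is unchanged. In \eqref{mono}, the change of weights adds at most $L|\check\beta(C')-\check\beta(C)|\,|h|$ to the right side. Thus \eqref{stab} holds with $r_i^2+\check r_i^2$ in place of $r_i^2$. This gives (R1), (R2) and \eqref{gamma}.

Put $\xi_l=\gamma\omega(|\check\vartheta_l|)$. By Lemma \ref{l:chain}, $\xi-\gamma\omega(0)$ is tame, and $\Gamma(\xi)\le K(1+\Gamma(\check\psi))$. Where $\psi=1$, the KKT condition for $l\ge1$ reads
\[
\vartheta_l=\{(z_l-\xi_l)_+-(-z_l-\xi_l)_+\}/(1+\gamma\lambda_2).
\]
Apply Lemma \ref{l:chain} to $\pm z-(\xi-\gamma\omega(0))$, whose faint parts are $\pm w'$, with the function $x\mapsto(x-\gamma\omega(0))_+$. This gives \eqref{lin} with
\[
\Lambda_l=\frac1{1+\gamma\lambda_2}\int_0^1\ind\{|z_l+x\nabla z_l|>\xi_l+x\nabla\xi_l\}\,dx.
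\]
We have $0\le\Lambda_l\le(1+\gamma\lambda_2)^{-1}$. On a good edge, $\Lambda_l=0$ if $\vartheta_l$ vanishes at both ends, because the region $|z_l|\le\xi_l$ is convex. The argument after \eqref{lin} uses only these two properties, so $\vartheta$ is tame. \qed

\subsection{Proof of lemmas}

\subsubsection{Proof of Lemma \ref{l:couple}}

The conditional mean of $|g(Z)|^4$ given $\sum_iZ_i=m$ is a polynomial $R$ of degree at most $4D$ in $x=(m-n_A)/\sqrt n$. The variable $x_Z=(\sum_iZ_i-n_A)/\sqrt n$ has a nondegenerate normal limit. By compactness of the unit sphere of polynomials and Fatou's lemma, $\sup_{|x|\le1}|R(x)|\le K_DE|R(x_Z)|$. The last expectation is $E|g(Z)|^4$, so Lemma \ref{l:known}(b) gives the first bound.

For the second bound we may take $g$ scalar. On homogeneous harmonic polynomials of degree $d$, both $\|g(C_m)-g(Z)\|^2$ and $\|g(Z)\|^2$ are permutation invariant quadratic forms. By irreducibility they are proportional. Evaluating them at $\prod_{l\le d}(t_{2l-1}-t_{2l})$ shows that the ratio tends to zero.

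For general $g$, expand in the variables $t_i-p_A$. On coefficients of degree $d$, $\Delta$ acts by $(\Delta_dc)_J=\sum_{i\notin J}c_{J\cup i}$. Direct counting gives
\[
\Delta_d\Delta_d^T=\Delta_{d-1}^T\Delta_{d-1}+(n-2d+2)I\succeq(n/2)I.
\]
So $g(Z)$ is within $K_Dn^{-1/2}\|\Delta g(Z)\|$ of its orthogonal projection on the harmonic polynomials. Apply the first bound to the remainder. \qed

\subsubsection{Proof of Lemma \ref{l:tame}}

Parts (a) and (b) follow from the triangle inequality and the bounds $\cE(f^{>D})\le2\|\cL f\|^2/D$ and $\cE(f^{\le D})\le D\|f\|^2$.

For (c), pass to a subsequence along which $\cE(f^{=d})\to c_d$ for every $d$. Then $\sum_dc_d<\infty$. Let $D_n\to\infty$ so slowly that $\sum_{d\le D_n}|\cE(f^{=d})-c_d|\to0$. Then $f^{\le D_n}$ is tame, and $\|f^{>D_n}\|^2\le2\cE(f)/D_n\to0$.

For (d), let $f$ be scalar and centred, of degree at most $D$. Lemma \ref{l:couple}, applied to its harmonic representation, gives $\|f\|_4\le K_D\|f\|$. The same bound holds for $\cL f$. Since $\Gamma(f)=f\cL f-\cL(f^2)/2$ and $\deg f^2\le2D$, we get $\|\Gamma(f)\|\le K_D\|f\|^2\le K_D\cE(f)$. Sum over coordinates for the vector case. The last claim follows from $\Gamma(f)\le2\Gamma(f^{\le D})+2\Gamma(f^{>D})$ and Cauchy--Schwarz. \qed

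\subsubsection{Proof of Lemma \ref{l:chain}}

Faintness holds because $\eta$ is Lipschitz. Since $\nabla\eta(z)=\Lambda[z]\nabla z$, the error to be bounded is
\[
R=(\Lambda[y+w]-\Lambda[y])\nabla y.
\]
Fix $D$ and $\varepsilon>0$. Put $s_l=\cE(y_l)^{1/2}$ and $\varepsilon_l=\varepsilon s_l$, so that $\sum_ls_l^2\le K$. Coordinates with $s_l=0$ are constant and can be ignored.

Let $V_l(x)$ be the variation of $\eta_l'$ on $(-\infty,x]$, and let $\Phi_l(x)=\int_{x-\varepsilon_l}^{x+\varepsilon_l}V_l$. Then $0\le\Phi_l\le K\varepsilon_l$, and $\Phi_l'(x)=V_l(x+\varepsilon_l)-V_l(x-\varepsilon_l)\in[0,K]$. Moreover,
\begin{equation}\label{osc}
|\eta_l'(x+x')-\eta_l'(x)|\le\Phi_l'(x)\qquad\text{for }|x'|\le\varepsilon_l.
\end{equation}
Monotonicity gives $|\nabla\Phi(y)|^2\le K\langle\nabla\Phi(y),\nabla y\rangle$. Split $y=y^{\le D}+y^{>D}$, sum by parts in the first piece, and use $\|\cL y_l^{\le D}\|\le\sqrt Ds_l$. This yields
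\begin{equation}\label{kink}
\cE(\Phi(y))\le KE\langle\Phi(y),\cL y^{\le D}\rangle+K\cE(y^{>D})^{1/2}\le K\varepsilon\sqrt D+K\cE(y^{>D})^{1/2}.
\end{equation}
In words, $y$ has little energy near the kinks of $\eta$.

On an edge with $|w_l|\le\varepsilon_l$ at both ends, \eqref{osc} gives $|R_l|\le|\nabla\Phi_l(y_l)|$. By Lemma \ref{l:tame}(d) and Chebyshev's inequality, the other edges contribute to $\|R_l\|_*^2$ at most
\[
KE[\ind\{|w_l|>\varepsilon_l\}\Gamma(y_l)]\le K_Ds_l^2\|w_l\|/\varepsilon_l+K\cE(y_l^{>D}).
\]
Summing over $l$, we obtain for every $w$
\begin{equation}\label{rem}
\|R\|_*^2\le K\varepsilon\sqrt D+K\cE(y^{>D})^{1/2}+K_D\|w\|/\varepsilon.
\end{equation}
For faint $w$, let $n\to\infty$, then $\varepsilon\to0$, then $D\to\infty$. This proves $\|R\|_*\to0$.

It remains to show that $\eta(y)$ is tame. Taking $w=-y^{>D'}$ in \eqref{rem} shows that $\lim_{D'}\limsup_n\|\eta(y^{\le D'})-\eta(y)\|_\cE=0$. So we may assume that $\deg y\le D$.

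Let $\eta_l^\varepsilon(x)$ be the average of $\eta_l$ over $[x-\varepsilon_l,x+\varepsilon_l]$. By \eqref{osc} and \eqref{kink}, $\|\eta^\varepsilon(y)-\eta(y)\|_\cE^2\le K_D(\varepsilon+\varepsilon^2)$. The derivative of $\eta_l^\varepsilon$ is $K/\varepsilon_l$-Lipschitz, so Taylor's formula gives
\[
|\cL\eta_l^\varepsilon(y_l)|\le K|\cL y_l|+K\Gamma(y_l)/\varepsilon_l.
\]
By Lemma \ref{l:tame}(d), the norm of the right side is at most $K_D(1+1/\varepsilon)s_l$. By Lemma \ref{l:tame}(a), $\eta^\varepsilon(y)$ is tame for each $\varepsilon$, and hence so is $\eta(y)$. \qed

\subsubsection{Proof of Lemma \ref{l:div}}

Summing over $C=A\setminus j$ shows that the adjoint of $\delta_A$ is
\[
(\delta_A^*g)_j(C)=p_A\ind\{j\notin C\}\Big\{g(C\cup j)-\ave_{i\notin C}g(C\cup i)\Big\}.
\]
It annihilates constants, so $E\delta_Af=0$. Writing the sum of squares through pairwise differences gives $\|\delta_A^*g\|^2=p_A\cE(g)$.

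By their formulas, $\delta_A$ and $\delta_A^*$ raise degrees by at most two. So $g_d=\delta_Af^{=d}$ has components only in degrees $d-2,\dots,d+2$. Therefore
\[
\|g_d\|^2=E\langle f^{=d},\delta_A^*g_d\rangle\le\sqrt{d+2}\,\|f^{=d}\|\,\|g_d\|,
\]
and $\|\delta_Af\|^2\le5\sum_d(d+2)\|f^{=d}\|^2\le K\|f\|_\cE^2$. \qed

\subsubsection{Proof of Lemma \ref{l:diffuse}}

(a) The first claim is immediate. The matrices of $(\partial_jF)_j$ are bounded multiples of matrices of $F$. Also, $\|\partial_jF\|$ is controlled by the norms of row $j$ of the matrices $F_{d,1}$.

(b) It suffices to treat $(\chi_iF^i)_i$. Its kernel of degree $d+1$ is an average over $l$ of the arrays $\ind\{s_l=i\}F_d^i(s_{-l})$. If $s_l$ is a row index, the corresponding matrix is block diagonal in $i$, with operator norm at most $K\max_i\|F^i\|$. Otherwise it is a matrix $F_{d,e}$ with zero columns added.

(c) We have $\chi_i^2=1+c\chi_i$ with $c$ bounded. Hence the nonconstant kernels of $\langle F,F'\rangle$ are bounded combinations of symmetrized restrictions of the arrays
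\[
M(s,s',q)=\sum_r\langle F_d(s,q,r),F'_{d'}(s',q,r)\rangle.
\]
Here $s,s',q,r$ are tuples, and $s,s',q$ are not all empty. If $q$ is empty, $M$ is a product of two matrices. One has vanishing operator norm and the other has bounded Frobenius norm, so $|M|\to0$. If $q$ has length $e\ge1$, Cauchy--Schwarz gives
\[
|M|^2\le\sum_q|F_d(\cdot,q,\cdot)|^2\,|F'_{d'}(\cdot,q,\cdot)|^2\le K\|F_{d,e}\|_{\mathrm{op}}^2\to0.
\]

(d) Up to a bounded factor, $S_{d+1}$ is the symmetrization of $(i,s)\mapsto F_d^i(s)$. Split the indices into two nonempty groups. One group does not contain $i$, so each term of the symmetrization becomes a matrix $F_{d,e}$ or its transpose. Thus $\|S_{d+1,e}\|_{\mathrm{op}}\to0$ for $1\le e\le d$, while the Frobenius norms are bounded. The linear coefficients of $S$ are at most $K\max_i\|F^i\|\to0$. So Lemma \ref{l:known}(d) applies. \qed

\subsubsection{Proof of Lemma \ref{l:approx}}

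Let $\Pi$ be the orthogonal projection on the polynomials in $Z$ of degree at most $D$. Let $g^{(m)}$ represent $f^{\le D}$ on $\Omega_m$. By symmetry, $E[\prod_{i\in J}\chi_i\mid C_m]$ depends only on $C_m\cap J$, so it has degree at most $|J|$. Hence $\Pi[f^{>D}(C_m)]=0$, and Lemma \ref{l:couple} gives
\[
\|\Pi[f(C_m)]-g^{(m)}(Z)\|\to0.
\]
By (R1), $\|f(C_m)-f(A)\|\to0$. So $g^{(m)}-g$ tends to zero in norm at $Z$. By Lemma \ref{l:couple} and the bound on the degree, it also tends to zero in $\|\cdot\|_\cE$. Tameness now gives the last claim of the lemma. Moreover, $\max_i\|g_i(Z)\|\le2\max_i\|f_i(A)\|\to0$ by (R1).

It remains to show that $F=\Pi[f(A)]$ is diffuse. Test $F_{d,e}$ against unit arrays $c(s)$ and $c'(s')$ supported on tuples of distinct indices. Let $I$ be a uniformly random subset of $[n]$. For $d$ distinct indices $(s,s')$, the event $\{s\subset I,\ s'\subset I^c\}$ has probability $2^{-d}$. Therefore
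\[
c^TF_{d,e}c'=\frac{2^d}{d!}\,E_IE\Big[\Big(\sum_{s\subset I}c(s)\chi_s\Big)\Big\langle\sum_{s'\subset I^c}c'(s')\chi_{s'},\,f(A)\Big\rangle\Big],
\]
where $\chi_s=\prod_l\chi_{s_l}$. The first sum is centred, and both sums have bounded norm. So it suffices to prove the following claim: for any sequence of sets $I$ and functions $\Psi(U_{I^c})$ with $\|\Psi\|\le1$, the bounded variable $Y(U_I)=E[\langle\Psi,f(A)\rangle\mid U_I]$ has vanishing variance.

Set $W=0$ outside $\cG$, and define
\begin{gather*}
\alpha_i(U)=W_i(A)+Kn^{-3/4},\\
\zeta(U)=K\ind\{A\notin\cG\}+\sum_iW_i(A)\ind\{|\mathrm{rank}(U_i)-n_A|\le n^{3/4}\}.
\end{gather*}
Then $\sup|\alpha|\to0$. Given $A$, the ranks are uniformly arranged within each group, so $E\zeta\to0$. For all $U,U'$, with treatment groups $A,A'$,
\begin{equation}\label{conv}
|f(A)-f(A')|^2\le\zeta(U)+\zeta(U')+\sum_i\alpha_i(U)\ind\{U_i\ne U_i'\}.
\end{equation}
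Indeed, this follows from boundedness if $A$ or $A'$ lies outside $\cG$, or if more than $n^{3/4}$ coordinates differ. Otherwise, each $i\in A\triangle A'$ either has $U_i\ne U_i'$ or has rank within $n^{3/4}$ of $n_A$, and (R2) applies.

Integrate \eqref{conv} over a common value of $U_{I^c}$ and use Cauchy--Schwarz. The same inequality then holds for $Y$, with the conditional means $\bar\zeta$ and $\bar\alpha$. Let $y_0$ be a median of $Y$ and fix $\varepsilon>0$. For large $n$, the set $\{Y\le y_0,\ \bar\zeta\le\varepsilon\}$ has probability at least $1/3$. By Lemma \ref{l:known}(c),
\[
(Y-y_0)_+^2\le2\varepsilon+x\sup|\alpha|
\]
with probability at least $1-3e^{-x^2/4}-o(1)$. The lower tail is treated in the same way. So $Y-y_0\to0$ in probability, and boundedness gives the claim. \qed

\subsubsection{Proof of Lemma \ref{l:regular}}

\emph{Step 1: a cutoff.} Put $\kappa_0=1/L$. Since $h^T\hat\Sigma_Ch=\min_cn_A^{-1}\sum_{i\in C}(\bx_i^Th-c)^2$, the function $\kappa$ increases with $C$. If $h$ attains $\kappa(C)$, then
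\[
\kappa(C\cup i)\le\kappa(C)+q_i(C),\qquad q_i(C)=n_A^{-1}\{(\bx_i-\bar\bx_C)^Th\}^2,\qquad\sum_iq_i(C)\le K.
\]
Adding a random unit thus raises $\kappa$ by $O_p(1/n)$. So the sets with $\kappa<\kappa_0/2$ form a vanishing fraction of each slice.

If $\kappa(A)\ge\kappa_0$ and $C=A\setminus i$ has $\kappa(C)<\kappa_0/2$, then $q_i(C)\ge\kappa_0/2$. Each $C$ admits only $O(1)$ such $i$, and the three slices have comparable sizes. So these sets $A$ have vanishing probability.

Next, suppose that $\kappa(A\setminus i)\ge\kappa_0/2$ for all $i$, but that $C=A\setminus\{i,j\}$ has $\kappa(C)<\kappa_0/4$. Then both $q_i(C)$ and $q_j(C)$ are at least $\kappa_0/4$, and the same count applies.

Define $\psi=\min\{1,(8\kappa/\kappa_0-1)_+\}$. We have shown that, with probability tending to one, $\psi(C)=1$ for all $C\in\cC$ contained in $A$. Counting each edge from the end where $\psi$ is smaller, we also get on each slice
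\[
\cE(\psi)\le KE\Big[\ind\{\psi<1\}\sum_iq_i^2\Big]\to0.
\]

\emph{Step 2: stability.} Let $\tx_i=(1,\bx_i^T)^T$ and $H_C=n_A^{-1}\sum_{i\in C}\tx_i\tx_i^T$. Treat the intercept as coordinate $0$, with $\rho_0=0$ and $\mu_0=0$, and put $M=\mathrm{diag}(\mu_0,\dots,\mu_p)$. If $h=(h_0,h')$ has $|h'|_0\le2k$ and $\psi(C)>0$, then
\begin{equation}\label{curv}
h^T(H_C+M)h\ge\frac{|C|}{n_A}(h_0+\bar\bx_C^Th')^2+\kappa(C)|h'|^2\ge|h|^2/K.
\end{equation}
For such $h$ we also have $\sum_i(\tx_i^Th)^2\le Kn|h|^2$.

Let $\theta(C)$ be the fit together with its intercept, and let $r_i(C)=a_i-\tx_i^T\theta(C)$ for all $i\in[n]$. The KKT condition states that $v(C)=n_A^{-1}\sum_{i\in C}\tx_ir_i(C)$ satisfies $v_l\in\partial\rho_l(\theta_l)$. The relation $x\mapsto\partial\rho_l(x)-\mu_lx$ is monotone and contains $(0,0)$. Thus $\theta^Tv\ge\theta^TM\theta$, and \eqref{curv} gives
\begin{equation}\label{bound}
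|\theta(C)|\le K,\qquad|r(C)|^2\le Kn\qquad\text{if }\psi(C)>0.
\end{equation}
For $C,C'\in\cC$ and $h=\theta(C')-\theta(C)$, monotonicity gives $h^T\{v(C')-v(C)\}\ge h^TMh$. Hence
\begin{equation}\label{mono}
h^T(H_{C'}+M)h\le n_A^{-1}\sum_{i\in C\triangle C'}|r_i(C)|\,|\tx_i^Th|.
\end{equation}
If $\psi(C')>0$, it follows that
\begin{align}
|h|^2&\le\frac Kn\sum_{i\in C\triangle C'}r_i(C)^2,\label{stab}\\
|h|^2&\le\frac Kn\sum_{i\in C\triangle C'}(\ell_i+1/n)\,r_i(C)^2\qquad\text{when }|C\triangle C'|\le2.\label{stab2}
\end{align}

Put $\vartheta=\psi\theta$ and $f=n^{-1/2}\psi X\hb^{(a)}$. Both are bounded by \eqref{bound}. Conditions \ref{c2} and \ref{c3} give $|r(A)|_\infty=o_p(\sqrt n)$. Step 1 and \eqref{stab} then give (R1) and (R2), with $W_i=Kr_i(A)^2/n$.

On every edge, $|\nabla\vartheta|\le K|\nabla\psi|+\ind\{\psi(C)\psi(C')>0\}|\nabla\theta|$. By \eqref{bound} and \eqref{stab},
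\begin{equation}\label{gamma}
\Gamma(\vartheta)\le K(1+\Gamma(\psi)).
\end{equation}
Under alternative (ii), \eqref{stab2} improves this to $\Gamma(\vartheta)\le o(1)+K\Gamma(\psi)$. Since $|\nabla f|\le K|\nabla\vartheta|$, we get $\cE(f)\to0$, and $f$ is tame. Under alternative (i), $f$ is a bounded linear image of $\vartheta$, so it remains to prove that $\vartheta$ is tame.

\emph{Step 3: a fixed point equation.} Let $\gamma=1/(2L)$ and $\eta_l=(\mathrm{id}+\gamma\partial\rho_l)^{-1}$. By Condition \ref{c4}, $\eta_l$ is continuous and piecewise linear with at most $2L$ pieces. It vanishes at $0$, and its slopes lie in $[0,(1+\gamma\mu_l)^{-1}]$. For $l\ge1$, let $\eta_l'$ be the right derivative, redefined as zero on $\{\eta_l=0\}$. Let $\eta_0'=1$. Then Lemma \ref{l:chain} applies to $\eta$. Define
\[
z(C)=\vartheta(C)-\gamma H_C\vartheta(C)+\gamma n_A^{-1}\sum_{i\in C}\tx_ia_i.
\]
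Where $\psi=1$, the KKT condition states that $\vartheta=\eta(z)$.

Under (i), $\|H_C\|_{\mathrm{op}}\le K$ and $|\tx_i|^2\le Kn$. For any function $y$ on the slice,
\begin{equation}\label{prod}
\begin{gathered}
\nabla(Hy)-H_{C'}\nabla y=n_A^{-1}(\tx_i\tx_i^T-\tx_j\tx_j^T)\,y(C),\\
\frac1{2n}\sum_{C'}|\nabla(Hy)-H_{C'}\nabla y|^2\le K|y(C)|^2.
\end{gathered}
\end{equation}
So multiplication by $H$ is bounded for $\|\cdot\|_\cE$. It raises degrees by at most one, and therefore preserves both tameness and faintness. The last term in $z$ has degree one, and it and its $\Gamma$ are uniformly bounded. Hence $z$ and $\eta(z)$ are bounded and also satisfy \eqref{gamma}.

Call an edge \emph{good} if $\psi=1$ at both ends. The other edges contribute at most $2E[\ind\{\psi<1\}\Gamma(y)]$ to $\cE(y)$. This tends to zero for $y=\vartheta$ and $y=\eta(z)$ by \eqref{gamma}, and for every tame $y$ by Lemma \ref{l:tame}(d). In particular, $\|\vartheta-\eta(z)\|_\cE\to0$.

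\emph{Step 4: the faint part vanishes.} Take any subsequence. By Lemma \ref{l:tame}(c), along a further subsequence $\vartheta=y+w$, with $y$ tame and $w$ faint. Then $z=y'+w'$, where $y'$ is tame and $w'=w-\gamma Hw$ is faint. By Lemma \ref{l:chain}, the sequence
\[
w-\{\eta(z)-\eta(y')\}=\{\vartheta-\eta(z)\}+\eta(y')-y
\]
is both faint and tame, so its energy tends to zero. Lemma \ref{l:chain} and \eqref{prod} now give, with $\Lambda=\Lambda[z]$,
\begin{equation}\label{lin}
\|\nabla w-\Lambda\nabla w'\|_*\to0,\qquad\|\nabla w'-(I-\gamma H_{C'})\nabla w\|_*\to0.
\end{equation}
Put $h=\Lambda\nabla w'$. Then $\nabla w'=(I-\gamma H_{C'})h+R$ with $\|R\|_*\to0$. Since $0\le\Lambda_l\le(1+\gamma\mu_l)^{-1}$, we have $h^T\nabla w'\ge h^T(I+\gamma M)h$. Therefore
\[
\gamma\,h^T(H_{C'}+M)h\le h^TR.
\]
On a good edge, $\Lambda_l=0$ for every $l\ge1$ at which both fits vanish. So \eqref{curv} applies to $h$ and gives $|h|\le K|R|$. The good edges thus contribute $o(1)$ to $\cE(w)$. By Step 3, the other edges do too, since $w=\vartheta-y$.

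Hence $\cE(w)\to0$, and $\vartheta$ is tame along the further subsequence. If the full sequence were not tame, there would be a subsequence and $D_n\to\infty$ with $\cE(\vartheta^{>D_n})$ bounded away from zero. No further subsequence of it could be tame, a contradiction. \qed

\end{document}
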